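# Explicit Tests for Negative Imaginary State Feedback Equivalence in Two Classes of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives explicit necessary and sufficient conditions under which state feedback can make a nonlinear system negative imaginary (NI), or output strictly NI, with a positive definite storage function. The systems are in a normal form of relative degree at most two. Shi, Petersen and Vladimirov solved this problem for internal dynamics $\dot z=Az+b(y)$ with $A$ constant and nonsingular. We first allow $A$ to be singular and to depend on the output $y$. We assume that the imaginary-axis eigenvalues of $A(0)$ are simple, or that $A$ is an analytic function of one output coordinate. Equivalence then holds exactly when $e^{A(y)t}$ is uniformly bounded for small $y$ and the internal dynamics have equilibria that tend to zero with $y$. If the assumption holds at every output value, a global version characterizes radially unbounded storage functions. We then treat arbitrary smooth internal dynamics whose linearization is Hurwitz apart from a simple zero eigenvalue or a simple imaginary pair. For these, equivalence is decided by the sign of one scalar function. Examples illustrate the tests and the role of their assumptions.

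**Keywords:** nonlinear negative imaginary systems, state feedback equivalence, converse Lyapunov theorems, critical cases.

## 1. INTRODUCTION

Negative imaginary (NI) systems theory began with Lanzon and Petersen (2008) as a tool for the robust control of flexible structures with colocated force actuators and position sensors. It admits outputs of relative degree two, which passivity excludes. Ghallab et al. (2018) extended the theory to nonlinear systems through the inequality $\dot V\le u^T\dot y$. Nonlinear output strictly negative imaginary (OSNI) systems are studied in Shi et al. (2020).

A basic question is which systems can be given these properties by state feedback. For passivity, Byrnes et al. (1991) showed under regularity assumptions that the system must have relative degree one and be weakly minimum phase. Shi et al. (2021) obtained an NI counterpart for minimal linear systems without zeros at the origin.

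For nonlinear systems, Shi et al. (2022a) showed that any normal form of relative degree at most two can be made NI. Their storage function does not involve the internal state, so it is only positive semidefinite. Positive definiteness was achieved in Shi et al. (2022b), which is the starting point of this paper. Their Theorem 1 concerns internal dynamics $\dot z=Az+b(y)$ with $A$ constant and nonsingular, and states that equivalence holds if and only if $A$ is Lyapunov stable. More recently, Shi and Manchester (2026) used static feedback to reshape the storage function of a plant that is already NI.

This paper gives exact tests for two further classes of systems, the first of which contains that of Shi et al. (2022b).

1. **Affine internal dynamics $\dot z=A(y)z+b(y)$.** No nonsingularity is required. We assume that the imaginary-axis eigenvalues of $A(0)$ are simple, or that $A$ is analytic in one output coordinate. Theorem 1 characterizes equivalence by two matrix conditions. Theorem 2 does the same for radially unbounded storage functions when the assumption holds at every output value.
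2. **Smooth nonlinear internal dynamics with one critical mode.** Theorem 3 gives a sign test for any number of outputs. For analytic single-output systems, it reduces to a condition on one Taylor monomial.

The feedback computation of Shi et al. (2022b) readily reduces the problem to finding a Lyapunov function for the internal dynamics with the output held constant. Our contribution is to determine when that function exists. Stability alone does not guarantee even a continuous time-independent Lyapunov function (Auslander and Seibert, 1964), and here the function must also be differentiable in the output.

Section 2 contains definitions and two general lemmas. Sections 3 and 4 treat the two classes. Section 5 gives examples and counterexamples, and Section 6 concludes the paper.

*Notation:* Smooth means $C^\infty$, and analytic means real analytic. $A^*$, $A^+$ and $\operatorname{im}A$ are the conjugate transpose, Moore–Penrose inverse and range of $A$. $CLHP$ is the closed left half-plane and $j=\sqrt{-1}$. A subscript such as $U_z$ denotes a partial derivative, with gradients written as rows. We fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

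## 2. PRELIMINARIES

**Definition 1** (Ghallab et al., 2018; Shi et al., 2020). A system $\dot x=F(x,u)$, $y=h(x)$ is *nonlinear NI* if there is a positive semidefinite $C^1$ storage function $V$ such that
$$\dot V\le u^T\dot y-\epsilon\|\dot y\|^2 \tag{1}$$
holds with $\epsilon=0$ for all states and inputs. It is *nonlinear OSNI* if this holds with some $\epsilon>0$.

We study the normal form
$$
\begin{aligned}
\dot z&=f(z,y)+G(x)\xi_3,\\
\dot\xi_1&=u_1,\qquad \dot\xi_2=\xi_3,\qquad \dot\xi_3=u_2,\qquad y=(\xi_1,\xi_2).
\end{aligned}\tag{2}
$$
Here $z\in\mathbb R^m$, $y\in\mathbb R^p$, $u=(u_1,u_2)$ and $x=(z,y,\xi_3)$. Either group of outputs may be absent. The functions $f$ and $G$ are smooth, and $f(0,0)=0$. By Taylor's formula in $\xi_3$, every smooth equation $\dot z=f^*(z,y,\xi_3)$ with $f^*(0)=0$ can be written in this way.

**Definition 2** (Shi et al., 2022b). The system (2) is *NI (OSNI) equivalent* if some state feedback $u=K(x)+v$ makes it nonlinear NI (OSNI) from $v$ to $y$ with a positive definite storage function.

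Holding the output constant gives the *frozen system*
$$\dot z=f(z,y),\qquad \dot y=0. \tag{3}$$

**Definition 3.** The system (2) is *uniformly weakly minimum phase* if the origin of (3) is Lyapunov stable.

By a *Lyapunov function* we mean a positive definite $C^1$ function, defined near the origin, whose derivative along solutions is nonpositive. It is *global* if these properties hold on the whole space. The first lemma adapts the computation in the proof of Theorem 1 of Shi et al. (2022b).

**Lemma 1.**

(i) *If (2) is NI equivalent with storage function $V$, then $V(z,y,0)$ is a global Lyapunov function of (3). In particular, (2) is uniformly weakly minimum phase.*

(ii) *If (3) has a $C^N$ Lyapunov function, $2\le N\le\infty$, then it has a global one of the same class. For any such global function $U$, the feedback*
$$u_1=v_1-U_{\xi_1}^T,\qquad u_2=v_2-U_{\xi_2}^T-G^TU_z^T-\xi_3 \tag{4}$$
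*makes (2) nonlinear OSNI with the positive definite storage function $V=U+\frac12\|\xi_3\|^2$.*

*Proof.* (i) At a state with $\xi_3=0$, take $v=-K(x)$. Then $\dot y=0$ and $\dot\xi_3=0$, so (1) gives $V_zf\le0$.

(ii) Let $U_0$ be a Lyapunov function on a closed ball, and let $c>0$ be its minimum on the boundary. Take a smooth nondecreasing $\phi$ that is the identity near $0$ and is constant on $[c/2,\infty)$. Then $\phi(U_0)$, extended by this constant, is a global Lyapunov function. Under (4),
$$\dot V=U_zf+(v_1-u_1)^Tu_1+v_2^T\xi_3-\|\xi_3\|^2=U_zf+v^T\dot y-\|\dot y\|^2 .$$
Since $U_zf\le0$, this proves (1) with $\epsilon=1$. ∎

OSNI systems are NI, so Lemma 1 lets us treat both properties together. The next lemma builds Lyapunov functions by summing cutoffs, a standard device familiar from Conley (1978).

**Lemma 2.** *Consider a $C^1$ cascade $\dot a=F(a)$, $\dot\eta=g(\eta,a)$ with an equilibrium at the origin. Let $U_1(a)$ be a $C^N$ Lyapunov function of the first equation. Suppose that for every small $\rho>0$ there are $\delta>0$ and a $C^N$ function $\beta(\eta,a)\in[0,1]$, defined for $\|a\|<\delta$, such that*
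$$\beta(0,0)=1,\qquad \beta=0\ \text{ for }\|\eta\|\ge\rho,\qquad \dot\beta\ge0. \tag{5}$$
*Then the cascade has a $C^N$ Lyapunov function. Such functions $\beta$ exist if $\dot\eta=g(\eta,0)$ is locally asymptotically stable.*

*Proof.* Restrict $a$ to a closed ball on which $U_1$ is a Lyapunov function. Take $\rho_i\to0$, with corresponding $\beta_i$ and $\delta_i\le\rho_i$. Choose $d_i>0$ so that $U_1(a)\le d_i$ implies $\|a\|\le\delta_i/2$.

The functions $\gamma_i=\beta_i\,\chi(U_1/d_i)$, extended by zero, are $C^N$ and satisfy $\gamma_i(0,0)=1$ and $\dot\gamma_i\ge0$. Their supports are compact and shrink to the origin. Therefore
$$U=\sum_{i\ge1}\frac{2^{-i}(1-\gamma_i)}{1+\|\gamma_i\|_{C^{\min(i,N)}}}$$
is a $C^N$ Lyapunov function.

For the last claim, let $W$ be a smooth strict Lyapunov function of $\dot\eta=g(\eta,0)$ (Massera, 1956). For small $c>0$, we have $W_\eta g(\eta,a)<0$ on the compact shell $c\le W\le2c$ whenever $a$ is sufficiently small. Take $\beta=\chi(W/c-1)$. ∎

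## 3. STATE FEEDBACK EQUIVALENCE FOR AFFINE INTERNAL DYNAMICS

In this section,
$$f(z,y)=A(y)z+b(y),\qquad b(0)=0, \tag{6}$$
with $A$ and $b$ smooth.

**Definition 4.** The function $A$ is *admissible at $y_0$* if at least one of the following holds.

- **(A1)** Every eigenvalue of $A(y_0)$ on the imaginary axis is algebraically simple.
- **(A2)** In some smooth local coordinates $(s,y')$ centred at $y_0$, with $s\in\mathbb R$, the matrix $A$ depends only on $s$ and is analytic in $s$.

Condition (A2) holds everywhere if $A$ is constant, or if $p=1$ and $A$ is analytic. It allows repeated eigenvalues, eigenvalue crossings and changes of rank.

For a family of matrices with uniformly bounded exponentials, Kreiss (1959) provides uniformly bounded and uniformly positive solutions of the Lyapunov inequality. These need not be continuous in the parameter, an issue also familiar for hyperbolic systems (Métivier, 2014). We obtain an analytic solution in one parameter by the reduction process of Kato (1976, Ch. II).

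**Lemma 3.** *Let $B(s)$ be a complex square matrix that is analytic near $0\in\mathbb R$, and let $k\ge0$ be an integer. Suppose $e^{ts^kB(s)}$ is uniformly bounded for $t\ge0$ and small $s$. Then there is an analytic Hermitian $P(s)>0$ such that $s^k(B^*P+PB)\le0$ for small $s$.*

*Proof.* We use induction on the size of $B$, for all $k$ at once. If all Taylor coefficients of $B$ belong to $j\mathbb RI$, take $P=I$. Otherwise write
$$B(s)=j\omega(s)I+s^l\tilde B(s),$$
where $\omega$ is a real polynomial and $\tilde B(0)\notin j\mathbb RI$. Replacing $(B,k)$ by $(\tilde B,k+l)$ changes neither the hypothesis nor the conclusion. We may therefore assume that $B_0=B(0)\notin j\mathbb RI$.

Set $t=\tau/|s|^k$ and let $s\to0$ from either side. This shows that $e^{\tau B_0}$ is bounded for $\tau\ge0$. If $k$ is odd, so is $e^{-\tau B_0}$.

Suppose $B_0$ has only one distinct eigenvalue, as is the case in size one. If this eigenvalue were on the imaginary axis, boundedness would force $B_0\in j\mathbb RI$. Hence $B_0$ is Hurwitz and $k$ is even. The constant solution of $B_0^*P+PB_0=-I$ then works for small $s$.

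Suppose $B_0$ has at least two distinct eigenvalues. Riesz projections give an analytic invertible $T(s)$ with $T^{-1}BT=\operatorname{diag}(B_1,B_2)$, where both blocks are smaller than $B$. The blocks inherit the hypothesis, so induction gives $P_1$ and $P_2$. Take $P=(T^{-1})^*\operatorname{diag}(P_1,P_2)T^{-1}$. ∎

**Theorem 1.** *Suppose (6) holds and $A$ is admissible at $0$. Then (2) is NI (OSNI) equivalent if and only if there is a neighbourhood $\mathcal Y$ of $0$ such that*

- **(C1)** $\sup\{\|e^{A(y)t}\|:t\ge0,\ y\in\mathcal Y\}<\infty$;
- **(C2)** *$b(y)\in\operatorname{im}A(y)$ for $y\in\mathcal Y$, and $A(y)^+b(y)\to0$ as $y\to0$.*

*These conditions hold if and only if (2) is uniformly weakly minimum phase. When they hold, the feedback and the storage function can be chosen smooth.*

*Proof.* **Sufficiency.** By Lemma 1, it suffices to find a smooth Lyapunov function of (3). For later use, we carry out the construction near any admissible point $y_0$. We assume that, near $y_0$, $b\in\operatorname{im}A$ and both $\sup_{t\ge0}\|e^{At}\|$ and $\|A^+b\|$ are bounded.

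*Case (A2).* Apply Lemma 3 with $k=0$ and take the real part of $P$. This gives a smooth symmetric $P(y)>0$ with $A^TP+PA\le0$.

We next find a smooth solution of $Aq=b$. Let $\ell$ be the largest rank of $A(s)$ near $s=0$. If $\ell=0$, then $b=0$ and we take $q=0$. Otherwise, by analyticity, some $\ell$ columns of $A(s)$ form a matrix $E(s)$ of rank $\ell$ for all small $s\ne0$. For such $s$,
$$A^+=H^T(HH^T)^{-1}(E^TE)^{-1}E^T,\qquad H=(E^TE)^{-1}E^TA.$$
Thus $A^+$ is meromorphic in $s$. For some integer $\nu\ge0$, the function $s^\nu A^+b$ therefore extends from $\{s\ne0\}$ to a smooth function $g(y)$.

Since $A^+b$ is bounded, $g=O(|s|^\nu)$. The derivatives of $g$ in $s$ of order less than $\nu$ consequently vanish on $\{s=0\}$. Taylor's formula gives $g=s^\nu q$ with $q$ smooth. We have $q=A^+b$ for $s\ne0$, and $Aq=b$ everywhere by continuity.

Now $f=A(z+q)$, so
$$U=(z+q(y))^TP(y)(z+q(y))+\|y\|^2 \tag{7}$$
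satisfies $U_zf\le0$. If $y_0=0$, then (C2) gives $q(0)=0$, and $U$ is positive definite.

*Case (A1).* Riesz projections give a smooth real invertible $T(y)$ with
$$T^{-1}AT=\operatorname{diag}(A_s,\Lambda_1,\dots,\Lambda_n,\lambda),\qquad \Lambda_i=\begin{bmatrix}\mu_i&-\omega_i\\ \omega_i&\mu_i\end{bmatrix}.$$
Here $A_s(y_0)$ is Hurwitz and $\omega_i\ne0$. The scalar block $\lambda$ is present only if $A(y_0)$ is singular. Boundedness of the exponentials gives $\mu_i(y)\le0$ and $\lambda(y)\le0$.

Write $T^{-1}z=(z',\zeta)$, where $\zeta$ belongs to the scalar block. Since $b=AA^+b$, the frozen system becomes
$$\dot z'=A'(y)z'+b'(y),\qquad \dot\zeta=\lambda(y)(\zeta+\kappa(y)),$$
where $A'$ is invertible and $\kappa$ is the last entry of $T^{-1}A^+b$. The function $\kappa$ is bounded but need not be smooth.

Let $P_s>0$ solve a strict Lyapunov inequality for $A_s(y_0)$, and set $q'=(A')^{-1}b'$. Then
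$$U_1=(z'+q')^T\operatorname{diag}(P_s,I)(z'+q')+\|y\|^2 \tag{8}$$
is smooth and nonincreasing along (3) for $y$ near $y_0$. Moreover,
$$\zeta\dot\zeta\le0\quad\text{whenever}\quad|\zeta|\ge|\kappa(y)|. \tag{9}$$

Let $y_0=0$. Then $U_1$ is positive definite in $(z',y)$, and we are done if $\zeta$ is absent. Otherwise, (C2) gives $|\kappa(y)|\le\rho/2$ for any $\rho>0$ and all sufficiently small $y$. By (9), $\beta=\chi(4\zeta^2/\rho^2-1)$ satisfies (5). Lemma 2, with $a=(z',y)$ and $\eta=\zeta$, gives the required function.

**Necessity.** By Lemma 1, it suffices to derive (C1) and (C2) from stability of (3). Given $\varepsilon>0$, choose $\delta>0$ so that $\|z(0)\|\le\delta$ and $\|y\|\le\delta$ imply $\|z(t)\|\le\varepsilon$ for $t\ge0$. Fix such a $y$, and let $z^0(t)$ be the solution starting at zero. Since $z(t)-z^0(t)=e^{A(y)t}z(0)$,
$$\|e^{A(y)t}\|\le2\varepsilon/\delta. \tag{10}$$

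The averages $\bar z(t)=t^{-1}\int_0^tz^0(\tau)\,d\tau$ have norm at most $\varepsilon$ and satisfy $A\bar z(t)+b=z^0(t)/t\to0$. Any limit point solves $A\bar z+b=0$. As $A^+b$ is the least-norm solution of $Aq=b$,
$$b(y)\in\operatorname{im}A(y),\qquad \|A(y)^+b(y)\|\le\varepsilon. \tag{11}$$
One value of $\varepsilon$ in (10) gives (C1), and letting $\varepsilon\to0$ in (11) gives (C2). ∎

The storage function in Theorem 1 may be bounded in $(z,y)$. Global Lyapunov arguments usually need a radially unbounded one.

**Theorem 2.** *Suppose (6) holds and $A$ is admissible at every point. Then (2) is NI (OSNI) equivalent with a radially unbounded storage function if and only if*

1. *$b(y)\in\operatorname{im}A(y)$ for all $y$, and $A(y)^+b(y)\to0$ as $y\to0$;*
2. *$\sup_{t\ge0}\|e^{A(y)t}\|$ and $\|A(y)^+b(y)\|$ are bounded on every compact set of outputs.*

*In that case the feedback and the storage function can be chosen smooth. If (A2) holds everywhere, the function $U$ in (4) can be taken globally of the form (7).*

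*Proof.* **Sufficiency.** Let $\Gamma$ be smooth, nondecreasing, unbounded and zero on $(-\infty,0]$. Near each $y_0$, take the function (7) in case (A2). In case (A1), take $U_1+\Gamma(\zeta^2-C^2)$, where $C$ bounds $|\kappa|$ and the last term is omitted if $\zeta$ is absent.

Each of these functions is smooth, is at least $\|y\|^2$, and is nonincreasing along (3). It tends to infinity with $\|z\|$, uniformly for $y$ near $y_0$. Combine them using a locally finite smooth partition of unity in $y$. The result $\bar U$ is radially unbounded, and it is nonincreasing along (3) because $\dot y=0$.

Theorem 1 and Lemma 1 provide a smooth global Lyapunov function $U_0$. Then
$$U=U_0+\Gamma\big(\bar U-\bar U(0,0)\big)$$
is a radially unbounded global Lyapunov function, and (4) applies.

If (A2) holds everywhere, combine the local matrices $P$ by the partition of unity instead. The local functions $q$ agree on overlaps, since each equals $A^+b$ on an open dense set. Hence (7) is globally defined, positive definite and radially unbounded.

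**Necessity.** The function $V(z,y,0)$ has compact sublevel sets. Thus the solutions of (3) with $\|z(0)\|\le1$ and $y$ in a given compact set share a bound $\varepsilon$. The derivation of (10) and (11) applies to them with $\delta=1$. The limit at $y=0$ follows from Theorem 1. ∎

**Remark 1.** For constant $A$, Theorem 1 requires exactly that $A$ be Lyapunov stable and that $b(y)\in\operatorname{im}A$ for small $y$. The second condition is automatic if $\det A\ne0$. With $G=0$, this recovers Theorem 1 of Shi et al. (2022b).

**Remark 2.** Under (A1), the block form above shows that (C1) just means $\operatorname{spec}A(y)\subset CLHP$ for small $y$. In general, by Kreiss (1959), (C1) holds if and only if
$$I\le P\le CI,\qquad A(y)^TP+PA(y)\le0$$
can be solved separately for each small $y$, with one constant $C$. For polynomial $A$ and $b$ with rational coefficients, (C1) and (C2) can therefore be decided by quantifier elimination.

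## 4. STATE FEEDBACK EQUIVALENCE FOR NONLINEAR INTERNAL DYNAMICS WITH ONE CRITICAL MODE

Now let $f$ be any smooth function with $f(0,0)=0$, and set $A_0=f_z(0,0)$. A *critical mode* is a zero eigenvalue of $A_0$ or a pair $\pm j\omega$ with $\omega>0$, counted with algebraic multiplicity.

If $A_0$ has an eigenvalue with positive real part, then (3) is unstable and equivalence fails. If $A_0$ is Hurwitz, equivalence follows from Lemmas 1 and 2. We therefore assume that $\operatorname{spec}A_0\subset CLHP$ and that there is exactly one critical mode. After a linear change of $z$,
$$A_0=\operatorname{diag}(0,A_s)\quad\text{or}\quad A_0=\operatorname{diag}(\omega J,A_s),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
where $A_s$ is Hurwitz or absent. We define functions $X$ and $Y$ of $(r,w,y)$ near the origin, with $r$ and $X$ scalar.

- *Zero eigenvalue.* Write $z=(r,w)$ and $f=(X,Y)$.
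- *Imaginary pair.* Let $z^*(y)$ be the equilibrium given by the implicit function theorem, and substitute $z-z^*(y)=r(\cos\theta,\sin\theta,w)$. The equations for $(r,\theta,w)$ extend smoothly across $r=0$. At $r=0$, $y=0$, they read $\dot r=0$, $\dot\theta=\omega$, $\dot w=A_sw$. Let $(X,Y)$ be the increment of $(r,w)$ as $\theta$ goes from $0$ to $2\pi$.

In both cases $X$, $Y$ and $X_w$ vanish at the origin. Also, $Y_w(0)$ equals $A_s$ or $e^{2\pi A_s/\omega}-I$, so it is invertible. Solve $Y(r,w,y)=0$ locally for $w=w^*(r,y)$, and set
$$\Delta(r,y)=X(r,w^*(r,y),y). \tag{12}$$
This is the classical Lyapunov–Schmidt bifurcation function. It is analytic when $f$ is analytic. If $m=1$, then $\Delta=f$.

We use the following reduction theorem (Shilnikov et al., 1998, Ch. 5). Consider an equilibrium of a smooth vector field whose linearization has its spectrum in $CLHP$, with stable part $A_s$. For every finite $N\ge2$, there are local $C^N$ coordinates $(a,e)$ in which
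$$\dot a=F_c(a),\qquad \dot e=(A_s+o(1))e. \tag{13}$$
The centre manifold $\mathcal W=\{e=0\}$ is tangent to the centre subspace and contains all nearby equilibria.

**Theorem 3.** *Suppose $\operatorname{spec}A_0\subset CLHP$ and $A_0$ has exactly one critical mode. Then (2) is NI (OSNI) equivalent if and only if*

- **(S)** *there are $r_-<0<r_+$, arbitrarily close to $0$, such that $r\Delta(r,y)\le0$ on a neighbourhood of each of the points $(r_\pm,0)$ in $\mathbb R^{1+p}$.*

*When (S) holds, for every finite $N\ge2$ the storage function can be chosen $C^N$ and the feedback $C^{N-1}$.*

*Proof.* Apply the reduction theorem to (3). A Lyapunov function of (3) restricts to one on $\mathcal W$. Conversely, a $C^N$ Lyapunov function $U_c$ on $\mathcal W$ gives the $C^N$ Lyapunov function $U_c(a)+e^TP_se$ of (13), where $A_s^TP_s+P_sA_s=-I$. By Lemma 1, we may therefore work on $\mathcal W$.

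We first show that $\Delta$ gives the direction of motion on $\mathcal W$. This principle is due to de Oliveira and Hale (1980).

The manifold $\mathcal W$ is a graph over the critical coordinates and $y$. For a zero eigenvalue, write it as $w=\psi(r,y)$. For an imaginary pair, use the same notation for its section at $\theta=0$. In that case the graph function vanishes at $r=0$ and has zero derivative in the critical coordinates at the origin, so it can be divided by $r$. In both cases, $\psi$ is $C^1$ and $\psi(0,0)=0$.

Put $\Delta_c=X(r,\psi,y)$. The dynamics on $\mathcal W$ are described by $\dot r=\Delta_c$ in the first case, and by the return map $r\mapsto r+\Delta_c$ in the second. By invariance, $Y(r,\psi,y)$ equals $\psi_r\Delta_c$ or $\psi(r+\Delta_c,y)-\psi(r,y)$, respectively. Thus $Y(r,\psi,y)=O(|\Delta_c|)$.

Since $Y_w(0)$ is invertible, it follows that $\|\psi-w^*\|=O(|\Delta_c|)$. Since $X_w(0)=0$, we obtain
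$$|\Delta-\Delta_c|\le\tfrac12|\Delta_c| \tag{14}$$
near the origin. Hence $\Delta$ and $\Delta_c$ have the same sign and the same zeros.

**Sufficiency.** We apply Lemma 2 on $\mathcal W$, with $y$ as the first subsystem and $U_1=\|y\|^2$.

For a zero eigenvalue, take a smooth $\beta(r)$ that rises monotonically from $0$ to $1$ in a small interval around $r_-$. Let it fall monotonically to $0$ in a small interval around $r_+$, and be locally constant elsewhere. By (S), $\dot\beta=\beta'\Delta_c\ge0$ for small $y$, so (5) holds.

For an imaginary pair, $\dot\theta>0$ on $\mathcal W$ near the origin. The radius obeys a $2\pi$-periodic scalar equation $dr/d\theta=o(1)\,r$. Let $\varrho(\cdot)$ be its solution through a point $(r,\theta,y)$ with $r>0$, and define the mean radius
$$R(r,\theta,y)=\frac1{2\pi}\int_\theta^{\theta+2\pi}\varrho(\vartheta)\,d\vartheta .$$
This function is $C^N$, periodic in $\theta$ and strictly increasing in $r$. Near the origin, $r/2\le R\le2r$. Along solutions,
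$$\frac{dR}{d\theta}=\frac{\varrho(\theta+2\pi)-\varrho(\theta)}{2\pi}. \tag{15}$$
The functions $\varrho(\cdot+2\pi)$ and $\varrho(\cdot)$ solve the same scalar equation, so they coincide or never meet. For $0\le\theta\le2\pi$, (15) therefore has the sign of $\Delta_c(\varrho(0),y)$. It vanishes only on closed orbits, and each closed orbit is an entire level curve of $R(\cdot,\cdot,y)$.

Let $c=R(r_+,0,0)$. The set $\mathcal C=\{R=c,\ y=0\}$ is a closed curve that meets each ray once. We claim that $\dot R\le0$ on a neighbourhood of $\mathcal C$ in $\mathcal W$.

- If $\Delta_c(r_+,0)=0$, then $\mathcal C$ is the closed orbit through $r_+$. Points near $\mathcal C$ have $(\varrho(0),y)$ near $(r_+,0)$, and (S) gives the claim.
- If $\Delta_c(r_+,0)<0$, then $\mathcal C$ is not a closed orbit and hence meets none. So (15) is negative on all of the connected curve $\mathcal C$, and therefore near it.

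For small $d>0$ and small $y$, the shell $c\le R\le c+d$ lies in this neighbourhood. Take $\beta=\chi((R-c)/d)$, extended by $1$ at $r=0$ and by $0$ for large $r$. Since $r_+$ is arbitrarily small, these functions satisfy (5).

**Necessity.** Let $\hat U(r,y)$ be the restriction of a Lyapunov function to $\mathcal W$, taken at $\theta=0$ for an imaginary pair. Fix a small $\varepsilon>0$. We find $r_+\in(0,\varepsilon)$; the argument for $r_-$ is symmetric.

For a zero eigenvalue, $\hat U_r\Delta_c\le0$. Positive definiteness and the mean value theorem give $r_+\in(0,\varepsilon)$ with $\hat U_r(r_+,0)>0$. Hence $\Delta_c\le0$ near $(r_+,0)$.

For an imaginary pair,
$$\hat U(r+\Delta_c(r,y),y)\le\hat U(r,y). \tag{16}$$
If $\Delta_c(r,0)<0$ for some $r\in(0,\varepsilon)$, this point serves as $r_+$. Otherwise $\Delta_c(\cdot,0)\ge0$ on $[0,\varepsilon]$. Let $Z$ be its zero set there, which contains $0$.

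Consider a component $(r_1,r_2)$ of $(0,\varepsilon)\setminus Z$. The return map is increasing, and the backward iterates of every point in this component converge to $r_1$. By (16) and continuity, $\hat U(r_2,0)\le\hat U(r_1,0)$. Summing over the components gives
$$0<\hat U(\varepsilon,0)=\int_0^\varepsilon\hat U_r(r,0)\,dr\le\int_Z\hat U_r(r,0)\,dr .$$
So there is $r_+\in Z\cap(0,\varepsilon)$ with $\hat U_r(r_+,0)>0$. For $(r,y)$ near $(r_+,0)$, both $r$ and $r+\Delta_c(r,y)$ lie in an interval on which $\hat U(\cdot,y)$ is strictly increasing. Then (16) forces $\Delta_c(r,y)\le0$. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, let $p=1$ and let $f$ be analytic. Unless $\Delta\equiv0$, write*
$$\Delta(r,y)=y^k\big(c\,r^l+O(r^{l+1})+O(y)\big),\qquad c\ne0 .$$
*The following are equivalent:*

1. *(2) is NI (OSNI) equivalent;*
2. *(2) is uniformly weakly minimum phase;*
3. *either $\Delta\equiv0$, or $c<0$ with $k$ even and $l$ odd.*

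*Proof.* For small $r_0\ne0$, the function $r\Delta$ has the sign of $cy^kr^{l+1}$ near $(r_0,0)$. Thus statement 3 implies (S), and hence statement 1. Statement 1 implies statement 2 by Lemma 1.

If statement 3 fails, choose signs of $r$ and $y$ for which $cy^kr^{l+1}>0$, and fix a small $\varepsilon>0$. For any $\delta\in(0,\varepsilon)$ and all sufficiently small $y$ of the chosen sign, (14) gives $r\Delta_c>0$ on the chosen half of $\{\delta\le|r|\le\varepsilon\}$. The solution on $\mathcal W$ that starts there with $|r|=\delta$ reaches $|r|\ge\varepsilon$. Since $\delta$ is arbitrary, (3) is unstable. ∎

For analytic systems, the results combine as follows.

**Corollary 2.** *Let $f$ be analytic, and suppose that two of the following properties hold:*

- **(P1)** *$f$ is affine in $z$;*
- **(P2)** *$p=1$;*
- **(P3)** *$A_0$ has at most one critical mode.*

*Then (2) is NI (OSNI) equivalent if and only if it is uniformly weakly minimum phase. No single one of these properties suffices for this conclusion, even for polynomial $f$.*

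*Proof.* Properties (P1) and (P2) give (A2), while (P1) and (P3) give (A1). Theorem 1 applies in both cases. For (P2) and (P3), use Corollary 1 and the two elementary cases at the start of this section. The last assertion is proved in Examples 3 and 4. ∎

**Remark 3.** No algorithmic test covers all polynomial internal dynamics. Let $F$ be a homogeneous polynomial vector field of odd degree $d$, let $p=1$, and put
$$f=F(z)+y^2\|z\|^{d-1}z.$$
If $F$ is globally asymptotically stable, Lemmas 1 and 2 give NI equivalence. Conversely, in the time $\tau$ defined by $d\tau=\|z\|^{d-1}dt$, the solutions of (3) are $e^{y^2\tau}$ times those for $y=0$. Stability of (3) thus forces the latter to decay uniformly exponentially in $\tau$. By homogeneity, $F$ is globally asymptotically stable.

Shevchenko et al. (2026) prove that global asymptotic stability of homogeneous polynomial vector fields is undecidable. Fields of even degree never have this property. Their theorem therefore implies that NI equivalence of polynomial systems is undecidable.

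## 5. EXAMPLES

In all examples $G=0$. In the first two, $p=1$ and $\ddot y=u$.

**Example 1 (a singular, output-dependent matrix).** For integers $k,l\ge1$, let
$$A(y)=\begin{bmatrix}-y^2&y^k\\0&-y^2\end{bmatrix},\qquad b(y)=\begin{bmatrix}0\\y^l\end{bmatrix}.$$
All these systems have the zero dynamics $\dot z=0$, and $A(y)$ is Hurwitz for $y\ne0$. For $y\neq0$, the off-diagonal entry of $e^{A(y)t}$ has maximum modulus $|y|^{k-2}/e$, and
$$A^+b=-(y^{k+l-4},\,y^{l-2})^T.$$
By Theorem 1, equivalence holds if and only if $k\ge2$ and $l\ge3$.

For $k=2$ and $l=3$, put $\alpha=z-(y,y)^T$ and $U=\frac12(\|\alpha\|^2+y^2)$. Then (4) gives $u=v+z_1+z_2-3y-\dot y$, and
$$\dot V=v\dot y-\dot y^2-y^2(\alpha_1^2-\alpha_1\alpha_2+\alpha_2^2)\le v\dot y-\dot y^2 .$$

**Example 2 (a nonlinear oscillatory mode).** Let $z\in\mathbb R^2$ and
$$f=Jz+\mu y^2(\|z\|^2-y^2)z .$$
Here $\Delta=y^2(2\pi\mu r^3+O(y))$, and $\Delta\equiv0$ if $\mu=0$. By Corollary 1, equivalence holds if and only if $\mu\le0$. In that case one can use $U=(\|z\|^2-y^2)^2+y^2$ in (4).

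For $\mu<0$, the equilibrium $z=0$ is unstable for every $y\ne0$. For $\mu>0$, it is stable for every $y$. Stability at each separate output value is therefore neither necessary nor sufficient for equivalence.

**Example 3 (admissibility cannot be dropped).** Let $p=2$, $b=0$ and $A(y)=y_1^2A_1+y_2^2A_2$, where
$$A_1=\begin{bmatrix}-1&5\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}-1&0\\-5&-1\end{bmatrix}.$$
The convex combinations of $A_1$ and $A_2$ have trace $-2$ and determinant at least $1$. They form a compact set of Hurwitz matrices, so their exponentials are uniformly bounded. Thus (C1) and (C2) hold, and the system is uniformly weakly minimum phase.

Suppose (3) had a Lyapunov function $U$. Divide $U_zf\le0$ by $\|y\|^2$ and let $y\to0$ along each axis. This gives $U_z(z,0)A_iz\le0$ for $i=1,2$, so the origin would be stable under switching between $A_1$ and $A_2$. However, $e^{A_1}e^{A_2}$ has trace $-23e^{-2}<-2$, and hence an eigenvalue outside the unit disc. The system satisfies (P1) but is not NI equivalent.

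The same argument applies with $p=1$ to the smooth function equal to $e^{-1/y^2}A_1$ for $y>0$ and to $e^{-1/y^2}A_2$ for $y<0$. Analyticity in (A2) therefore cannot be weakened to smoothness.

**Example 4 (neither (P2) nor (P3) suffices alone).** Let $m=1$, $p=2$ and
$$f=-z(y_1z-y_2)(y_1z-2y_2).$$
The modulus of $z$ increases only when $y_1\ne0$ and $z$ lies between the equilibria $y_2/y_1$ and $2y_2/y_1$. Hence $|z(t)|\le2|z(0)|$, and the system is uniformly weakly minimum phase. It satisfies (P3).

For $r\ne0$ and $y=s(1,2r/3)$ with $s\ne0$, we have $r\Delta=s^2r^4/9>0$. Letting $s\to0$ shows that (S) fails, so the system is not NI equivalent.

Now regard $y_2$ as a second internal state with zero derivative. The frozen system is unchanged and still has no Lyapunov function. This gives a counterexample satisfying (P2).

## 6. CONCLUSION

We have given exact tests for NI and OSNI state feedback equivalence with a positive definite storage function in two classes of systems. For affine internal dynamics with an admissible matrix, equivalence is characterized by uniformly bounded exponentials and a range condition. This extends the theorem of Shi et al. (2022b) to singular and output-dependent matrices, and it has a version for radially unbounded storage functions. For nonlinear internal dynamics with one critical mode and no unstable modes, equivalence is characterized by the sign of the bifurcation function. In that case the construction gives any prescribed finite smoothness, and the storage function need not be radially unbounded. Affine systems with repeated critical eigenvalues that depend on several outputs are not covered, and Example 3 shows that a test for them must also account for stability under switching.
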